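# LOL ≳ PCA: The Exact Price of Estimating the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Optimal Low-rank projection (LOL) embeds labeled data using the difference of the class means and the leading eigenvectors of the within-class covariance. Vogelstein, Tang, Zheng, Burns and Maggioni proved that for two Gaussian classes it is at least as good as class-centered PCA, provided that the parameters are known. We remove this proviso. Our results hold for every ambient dimension, covariance matrix and mean difference, and cover both class-centered and pooled PCA. When the sample size is large compared with the embedding dimension and an effective rank, sample LOL is at least as good as sample PCA, up to an arbitrarily small error. Without the effective rank condition PCA can win, and we determine exactly by how much. With $I$ denoting normalized Chernoff information, the worst ratio $(1+I_{\rm PCA})/(1+I_{\rm LOL})$ is $(10+7\sqrt7)/27\approx1.056$ for class-centered PCA and $27/25$ for pooled PCA. We give the sharp bound at every level of information. No eigengap, sparsity or consistency of the sample eigenvectors is needed.

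---

Dimensionality reduction is useful in classification because the parameters are unknown. If the means and covariance of two Gaussian classes were available, Fisher's direction alone would retain all the information. A comparison of two embeddings is therefore most relevant when both are learned from a sample, possibly one with far fewer points than features.

Vogelstein et al. [1] introduced LOL and proved that its population version never retains less Chernoff information than class-centered PCA. Their finite-sample statements either let the sample size grow with the model fixed, or assume a spiked covariance with sparse eigenvectors. In both cases the eigenvectors can be estimated consistently. The published version [2] also requires sufficiently large samples, and needs further conditions for the comparison with pooled PCA. This leaves open the claim, made in the abstract of [1], that LOL dominates at every dimension and sample size.

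We show that this claim is false, and prove the sharp statement that replaces it whenever the embedding dimension is small relative to the sample size. Dominance survives under a weak effective rank condition. Outside that condition, the advantage of PCA is bounded by an explicit curve, and every point of the curve is attained.

## Results

We observe $n_i\ge1$ independent points from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, for $i=0,1$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p>0$. Put $n=n_0+n_1$, $\pi_i=n_i/n$ and $\mu=\sqrt{\pi_0\pi_1}\,(\mu_1-\mu_0)$. We score a $d\times p$ projection $\Pi$ by

$$I(\Pi)=\mu^\top\Pi^\top(\Pi\Sigma\Pi^\top)^{-1}\Pi\mu .$$

This is $8\pi_0\pi_1$ times the Chernoff information between the projected classes, which is the criterion of [1]. For balanced classes, the Bayes error after projection is $\Phi(-\sqrt I)$.

We compare three projections, all learned from the same sample.

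- **LOL** uses the difference of the sample means and the top $d-1$ eigenvectors of the class-centered sample covariance. Its score is $I_{\rm LOL}$.
- **Class-centered PCA** uses the top $d$ eigenvectors of that matrix. Its score is $I_{\rm cc}$.
- **Pooled PCA** uses the top $d$ eigenvectors of the sample covariance about the grand mean. Its score is $I_{\rm pool}$.

### An Illustrative Example in Which PCA Wins

Take balanced classes, $d=1$, $p=n^2+1$ and $\Sigma=\operatorname{diag}(\sqrt2,n^{-1/2},\dots,n^{-1/2})$. Let $\mu$ lie along the first axis, with $\mu^\top\Sigma^{-1}\mu=1/2$. Appendix D shows that $I_{\rm LOL}\to1/4$, whereas $I_{\rm pool}\to7/20$. The corresponding error rates are 30.9% and 27.7%. The unsupervised method wins by a margin that does not shrink with $n$.

### Linear Gaussian Intuition

Both methods accumulate noise from the many coordinates of small variance. The sample mean difference overcomes this noise using only the separation of the classes. A sample eigenvector can also use the within-class variance in the informative direction, and so it may be the better estimate of that direction.

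The two noise levels are nevertheless tied together. With little noise, both methods behave like their population versions. With much noise, the sample eigenvector undergoes a phase transition and carries no signal, while the mean difference degrades gradually. PCA can therefore win only in an intermediate range. The theorems below show that no covariance matrix gives a worse ratio than the example does.

### Statistical Theory

Define two continuous increasing functions on $[0,\infty)$. Near zero they are given parametrically:

$$f_{\rm cc}\Big(\frac{3s^2}{1+2s}\Big)=\frac{s(2+s)}{3}\quad\text{for }0\le s\le \frac{\sqrt7-2}{3},$$

$$f_{\rm pool}\Big(\frac{3s^2}{1+4s}\Big)=\frac{s(2+3s)}{3+4s}\quad\text{for }0\le s\le\frac12 .$$

Beyond these ranges they are affine:

$$1+f_{\rm cc}(I)=\frac{10+7\sqrt7}{27}\,(1+I),\qquad 1+f_{\rm pool}(I)=\frac{27}{25}\,(1+I).$$

The affine expressions are upper bounds for all $I\ge0$. Finally, define the effective rank $r_d=\sum_{j\ge d}\lambda_j^2/\lambda_d^2$.

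**Theorem 1.** *For every $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$, such that the following holds for all $1\le d\le p$, all $\Sigma,\mu_0,\mu_1,n_0,n_1$, and $*\in\{\rm cc,pool\}$.*

*(a) If $n\ge Kd$, then with probability at least $1-\varepsilon$,*
$$\min\{I_*,1/\varepsilon\}\le f_*(I_{\rm LOL})+\varepsilon .$$

*(b) If $n\ge K(d+r_d)$, then with probability at least $1-\varepsilon$,*
$$\min\{I_*,1/\varepsilon\}\le I_{\rm LOL}+\varepsilon .$$

**Theorem 2.** *Let $I>0$, $*\in\{\rm cc,pool\}$ and $2\le d=o(n)$. There is a sequence of models along which $I_{\rm LOL}\to I$ and $I_*\to f_*(I)$ in probability. For $I$ in the parametric range, $d=1$ is also possible.*

For a fixed model with distinct eigenvalues, letting $n\to\infty$ in Theorem 1(b) recovers the theorem of [1]. Since $r_d\le p$, part (b) covers every covariance when $p\ll n$. It also covers $d$ spikes of size $\lambda$ above a unit bulk once $\lambda\gg\sqrt{p/n}$. For $p\gg n$ this is much weaker than the condition $\lambda\gg p/n$ needed for consistent sample eigenvectors. The condition $r_d=o(n)$ cannot be relaxed to $r_d\le cn$ for any fixed $c>0$ (Appendix D.2).

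For balanced classes, the truncation at $1/\varepsilon$ matters only when both error rates are nearly zero. The largest asymptotic excess of LOL's error rate over PCA's is therefore exactly

$$\max_{I\ge0}\big[\Phi(\sqrt{f_*(I)})-\Phi(\sqrt I)\big].$$

Numerically, this is about 4.2 percentage points for class-centered PCA and 4.4 for pooled PCA. In the other direction, PCA can be at chance while LOL is nearly perfect, as the examples in [1] show.

## Discussion

Estimation costs LOL its dominance over PCA, but the cost is small and is bounded independently of the dimension and the covariance.

**Related Work.** The closest results are those of [1, 2]. The phase transition and overlap formulas for spiked covariances are due to Baik, Ben Arous and Péché [3], Paul [4], Bai and Yao [5], and Benaych-Georges and Nadakuditi [6], among others. Seo [7] treats ultra-high dimensions. Green and Romanov [8] compute the limiting risk of principal component regression when $p/n$ converges, with finitely many outliers and regular spectral edges. The functions $\psi$ and $x$ in Appendix B come from this literature. We derive the bounds we need directly, because Theorem 1 allows none of those structural assumptions.

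Nonasymptotic bounds for principal component regression appear in [9, 10]. Fan and Fan [11] identified noise accumulation in the sample mean difference, and Chen and Tang [12] analyze a PCA-based classifier under a spiked model. In regression, de Jong [13] proved that partial least squares fits the training data at least as well as principal component regression. Our proofs use Gordon's comparison method [14], the leave-one-out resolvent method [15], and the secular equation for rank-one updates [16].

**Next Steps.** Our constant $K$ comes from a compactness argument and is not explicit. We do not treat $d$ proportional to $n$, or more than two classes. As in [1], the criterion measures the embedding, and excludes the error of fitting a classifier to the embedded data.

## A Theoretical Background

### A.1 Information as a projection

Work in the eigenbasis of $\Sigma$, and put $m=\Sigma^{-1/2}\mu$ and $T=\Sigma+\mu\mu^\top$. Call the column space $\mathcal U$ of $\Sigma^{1/2}\Pi^\top$ the *whitened space* of $\Pi$. Writing $P$ for orthogonal projectors,

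$$I(\Pi)=|P_{\mathcal U}m|^2=\max_{u\in\mathcal U}\big(2\langle m,u\rangle-|u|^2\big),\qquad \frac{I(\Pi)}{1+I(\Pi)}=|P_{T^{1/2}\Pi^\top}T^{-1/2}\mu|^2. \tag{1}$$

The first identity is Lemma 6 of [1]. The last follows from the Sherman–Morrison formula.

With $N=n-2$, the class-centered sample covariance is $\Sigma^{1/2}Y^\top Y\Sigma^{1/2}$, where $Y$ is $N\times p$ with independent $\mathcal N(0,1/N)$ entries. The estimate of $\mu$ is $\hat\mu=\Sigma^{1/2}(m+z/\sqrt n)$, where $z$ is standard Gaussian and independent of $Y$.

### A.2 The two curves

Put $\varphi_*(0)=0$, and for $I>0$ put

$$\varphi_{\rm cc}(I)=\max_{s\ge I}\Big(s+s^2-\frac{s^3}{I}\Big),\qquad 1+\varphi_{\rm pool}(I)=\max_{s\ge I}\frac{(1+s)^3}{1+2s+s^3/I}.$$

**Lemma 1.** $\displaystyle \frac{1+f_*(I)}{1+I}=\max_{0\le I'\le I}\frac{1+\varphi_*(I')}{1+I'}$.

*Proof.* Each objective increases in $s>0$ up to a single critical point and then decreases. The critical points satisfy $I=3s^2/(1+2s)$ and $I=3s^2/(1+4s)$, respectively. They give the values $s(2+s)/3$ for $\varphi_{\rm cc}$ and $s(2+3s)/(3+4s)$ for $\varphi_{\rm pool}$.

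The first critical point is feasible when $s\le1$, that is, when $I\le1$. Otherwise $\varphi_{\rm cc}(I)=I$. For $s\le1$, the derivative of $(1+\varphi_{\rm cc})/(1+I)$ in $s$ has the sign of $(1-s^2)(1-4s-3s^2)$. The ratio thus peaks at $s=(\sqrt7-2)/3$, with value $(10+7\sqrt7)/27$.

The second critical point is always feasible. The ratio is $1+2s/(3+13s+12s^2)$, which increases to $27/25$ at $s=1/2$ and then decreases. ∎

## B Information Retained by Sample Projections

### B.1 Setting

We consider sequences with $N\to\infty$. The symbol $o(1)$ denotes a quantity whose operator norm tends to zero in probability. Bounds on random quantities hold with probability tending to one. Scalars added to matrices mean multiples of the identity.

Let $Y$ be $N\times p$ with independent $\mathcal N(0,1/N)$ entries and columns $y_j$. Let $\Lambda=\operatorname{diag}(\lambda_j)$ have positive nonincreasing entries, and put $H=\Lambda^{-1}$ and $h_j=1/\lambda_j$. Split the indices into a head $A$ and a tail $B$.

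**Assumption S.** We have $|A|=o(N)$, and $\lambda_j\le1$ on $B$. The measure with mass $\lambda_j^2/N$ at $\lambda_j$ for each $j\in B$ converges weakly to a measure $\alpha$ on $[0,1]$, and
$$\Gamma(h):=\int\frac{d\alpha(\lambda)}{(1-h\lambda)^2}\le1\qquad(0\le h\le1).$$

Define
$$x(h)=h^2\Gamma(h),\qquad \psi(h)=\frac1h+\int\frac{h\,d\alpha(\lambda)}{1-h\lambda},\qquad E=\psi(1)\in[1,2].$$
Since $\psi'=(x-1)/h^2<0$ on $(0,1)$, the function $\psi$ has a continuous inverse $q:[E,\infty)\to(0,1]$. Put
$$t=\frac1N\sum_{j\in B}\lambda_j,\qquad G_B=Y_B\Lambda_BY_B^\top-t,\qquad R=\Lambda_BY_B^\top,\qquad W=R^\top R .$$
Moving $o(N)$ indices from $B$ to $A$ preserves $\alpha$ and changes $t$ by $o(1)$.

We use the Hanson–Wright inequality [17]: for standard Gaussian $g$,
$$\Pr(|g^\top Mg-\operatorname{tr}M|>u)\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\;u/\|M\|\}\big).$$
A union bound over a net of the sphere in $\mathbb R^N$ gives $\|G_B\|,\|W\|\le C$.

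Also, let $M_j,M_j'$ be $N\times N$ matrices of bounded norm that depend only on $Y_B$. Then
$$\big(y_i^\top M_i^\top M_j'y_j\big)_{i,j\in A}=\operatorname{diag}\big(N^{-1}\operatorname{tr}M_j^\top M_j'\big)+o(1). \tag{2}$$
Indeed, testing the left side against two fixed unit vectors gives a Gaussian quadratic form of rank at most $N$ and norm $O(1/N)$. A net in $\mathbb R^A$ bounds the conditional expected norm of the error by $C\sqrt{|A|/N}$.

### B.2 The tail

**Lemma 2.** *Let $0\prec\Lambda'\preceq1$ be deterministic with $\operatorname{tr}\Lambda'^2=O(N)$. Fix $0\le h<1$ and $\kappa>0$. Simultaneously for all $u$ and $v$,*
$$2v^\top Y_Bu-u^\top(\Lambda'^{-1}-h+\kappa)u\le\Big(\frac1\kappa+\frac1N\operatorname{tr}(\Lambda'^{-1}-h)^{-1}+o(1)\Big)|v|^2 .$$
*In particular, $\lambda_{\max}(G_B)\le E+o(1)$.*

*Proof.* Take $|v|=1$, and let $g_0,g,g'$ be independent standard Gaussians of the appropriate dimensions. The processes $\sqrt N v^\top Y_Bu+g_0|u|$ and $|u|g^\top v+g'^\top u$ have equal variances. Their covariances differ by $(1-\langle v,v'\rangle)(|u||u'|-\langle u,u'\rangle)\ge0$.

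Apply Slepian's inequality and restrict to $g_0\ge0$, as in [14]. The upper tail probabilities of the supremum of the left side are then at most twice those of
$$\sup_u\Big[\frac{2|u||g|+2g'^\top u}{\sqrt N}-u^\top(\Lambda'^{-1}-h+\kappa)u\Big]\le\frac{|g|^2}{\kappa N}+\frac{g'^\top(\Lambda'^{-1}-h)^{-1}g'}{N}.$$
The last expression has the stated mean and variance $O(1/N)$.

For the final claim, take $\Lambda'=\Lambda_B$ and $\kappa=h$, and maximize over $u$. This gives $\lambda_{\max}(G_B)\le\psi(h)+o(1)$. Now let $h\uparrow1$. ∎

**Lemma 3.** *The measures $f\mapsto N^{-1}\operatorname{tr}f(G_B)$ and $f\mapsto N^{-1}\operatorname{tr}Wf(G_B)$ converge weakly in probability to measures $\omega$ and $\omega'\le C\omega$ on $[-C,E]$. Neither has an atom at $E$. For $\ell\ge E$,*
$$\int\frac{d\omega(s)}{\ell-s}=q(\ell),\qquad 1+\int\frac{d\omega'(s)}{(\ell-s)^2}=\frac1{1-x(q(\ell))}, \tag{3}$$
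*where the second expression may be infinite at $\ell=E$.*

*Proof.* Fix $\zeta$ with $\operatorname{Im}\zeta\ge2$. Let $Q=(\zeta-G_B)^{-1}$, and let $Q_j$ be the same resolvent with $\lambda_jy_jy_j^\top$ removed. Put $q_N=\mathbb E\operatorname{tr}Q/N$, $a_j=y_j^\top Q_jy_j$ and $b_j=y_j^\top Qy_j$. Then
$$b_j=a_j+\lambda_ja_jb_j,\qquad |\operatorname{tr}(Q-Q_j)|\le\lambda_j|y_j|^2 .$$
The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q/N)=O(1/N)$. Hence $a_j=q_N+O(N^{-1/2})$ in $L^2$, and $b_j=q_N/(1-\lambda_jq_N)+O(N^{-1/2})$ in $L^1$, uniformly in $j$. Since $|\mathbb Ea_j-q_N|\le\lambda_j/N$,
$$\zeta q_N-1=\frac1N\sum_B\lambda_j(\mathbb Eb_j-q_N)=\int\frac{q_N^2\,d\alpha(\lambda)}{1-\lambda q_N}+o(1).$$

For large $\operatorname{Im}\zeta$, the limiting equation $\psi(q)=\zeta$ has a unique small solution, by contraction. This identifies $\omega$, whose support lies in $[-C,E]$ by Lemma 2. Similarly,
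$$N^{-1}\operatorname{tr}WQ=N^{-1}\sum_B\lambda_j^2b_j\to\zeta-1/q(\zeta),$$
which identifies $\omega'$.

Both identities continue analytically to $\ell>E$. Differentiating the second, with $q'=-q^2/(1-x(q))$, gives (3). Monotone convergence extends (3) to $\ell=E$, and $q(E)=1$ excludes an atom there. ∎

### B.3 An upper bound for PCA

**Proposition 4.** *Suppose that Assumption S holds, that $d=o(N)$, and that either $\Gamma(1)=1$ or $\liminf\lambda_d\ge1$. Let $\tilde Y=Y+o(1)$. Let $P$ project onto the image under $\Lambda\tilde Y^\top$ of the top $d$ eigenspace of $\tilde G=\tilde Y\Lambda\tilde Y^\top-t$. If $b$ is deterministic and $\sum_jb_j^2\min(1,\lambda_j^2)=O(1)$, then for every fixed $\varepsilon>0$,*
$$|Pb|^2\le\sum_{h_j\le1+\varepsilon}b_j^2\big(1-x(h_j\wedge1)\big)+o(1).$$

*Proof.* It suffices to argue along subsequences. We may thus assume that the measure with mass $b_j^2$ at each $h_j\le2$ converges weakly. Choose $\varepsilon_N\to0$ so slowly that its mass on $[0,1+\varepsilon_N]$ tends to the limiting mass of $[0,1]$. Move into $A$ the indices $1,\dots,d$ and all $j$ with $h_j\le1+\varepsilon_N$. Only $o(N)$ indices move, since $\alpha(\{1\})=0$. Afterwards,
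$$\lim_{\varepsilon'\downarrow0}\limsup_N\sum_{j\in B,\;h_j\le1+\varepsilon'}b_j^2=0. \tag{4}$$
Because $\|R\|\le C$, replacing $Y$ by $\tilde Y$ changes $G_B$ by $o(1)$.

*Step 1: the top $d$ eigenvalues are at least $E-o(1)$.* If $\Gamma(1)=1$, then $q'(E+)=-\infty$, so $E\in\operatorname{supp}\omega$. The claim follows from $\tilde G\succeq G_B-o(1)$ and $d=o(N)$.

Otherwise $\tilde G\succeq G_B+Y_{[d]}Y_{[d]}^\top-o(1)$, where $Y_{[d]}$ consists of the first $d$ columns. Fix $\ell>E$ and $\kappa>1/q(\ell)$. By (2), $Y_{[d]}^\top(\ell-G_B)^{-1}Y_{[d]}\succ1/\kappa$. Hence $G_B+\kappa Y_{[d]}Y_{[d]}^\top$ has $d$ eigenvalues above $\ell$. The $d$th eigenvalue of $\tilde G$ is therefore at least $\ell-(\kappa-1)-o(1)$. Let $\ell\downarrow E$ and $\kappa\downarrow1$.

*Step 2: a well-conditioned basis.* Let $L$ be the diagonal matrix of the top $d$ eigenvalues. Let $V$ be the matrix of unit eigenvectors multiplied by $L^{-1}$, and put $U=\Lambda\tilde Y^\top V$. Then $\|V\|\le2$. The eigenvector equation and $\tilde Y_A^\top\tilde Y_A=1+o(1)$ give $\|U_A\|\le C$. Consequently,
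$$VL=G_BV+Y_AU_A+o(1),\qquad H_AU_A=Y_A^\top V+o(1),\qquad U_B=RV+o(1). \tag{5}$$

Let $v=Va$ with $|a|=1$. Lemma 2 with $h=0$, $\kappa=4$ and $u=Rv$ gives
$$v^\top G_Bv\le4|Rv|^2+|v|^2/4+o(1).$$
Step 1 and (5) give $|v|^2\le v^\top G_Bv+|v||U_Aa|+o(1)$. Hence $|v|\le C|Ua|+o(1)$. Since $|VLa|=1$, the first equation in (5) now yields $|Ua|\ge1/C$, uniformly in $a$.

It is therefore enough to bound $\langle b,Ua\rangle$ for bounded $a$. By Step 1, we may replace $L$ by $\max(L,E)$ in (5), and we do so.

*Step 3: the head coordinates.* Take $\eta>0$ such that $E-\eta$ is not an atom of $\omega$. Let $\chi_\eta$ be the spectral projector of $G_B$ for $(E-\eta,\infty)$. For $\ell\ge E$, let $Q_\eta(\ell)$ equal $(\ell-G_B)^{-1}$ on $\ker\chi_\eta$ and zero on its orthogonal complement. Solving the Sylvester equation in (5) gives
$$(1-\chi_\eta)V=\int_0^\infty(1-\chi_\eta)e^{s(G_B-E)}\,Y_AU_A\,e^{-s(L-E)}\,ds+o(1). \tag{6}$$
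The integrand has norm at most $Ce^{-s\eta}$. By (2) and Lemma 3,
$$Y_A^\top(1-\chi_\eta)V=U_Aq_\eta(L)+o(1),\qquad q_\eta(\ell)=\int_{s\le E-\eta}\frac{d\omega(s)}{\ell-s}.$$
Also $\|Y_A^\top\chi_\eta\|^2\le\omega((E-\eta,E])+o(1)$, and $q_\eta\to q$ uniformly as $\eta\downarrow0$. Thus
$$H_AU_A=U_Aq(L)+o(1).$$

It follows that $f(H_A)U_A=U_Af(q(L))+o(1)$ for $f(h)=1/(1+h)$. By Stone–Weierstrass, the same holds for every $f$ continuous on $[0,\infty]$. We use this twice.

First, let $f$ vanish on $[0,1]$ and equal one on $[1+\varepsilon,\infty]$. The rows of $H_AU_A$ with $h_j>1+\varepsilon$ then form a matrix of norm $o(1)$. By the hypothesis on $b$, these coordinates contribute $o(1)$ to $\langle b,Ua\rangle$.

Second, put $\ell_j=\psi(h_j\wedge1)$ and use $f(h)=e^{-s(\psi(h\wedge1)-E)}$ in (6). Dominated convergence gives
$$(1-\chi_\eta)V=\Xi_\eta U_A+o(1),\qquad\text{where }\Xi_\eta\text{ has columns }Q_\eta(\ell_j)y_j,\ j\in A. \tag{7}$$

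*Step 4: head coordinates bring tail noise.* Fix $\eta_0$, and let $Z=\operatorname{diag}(N^{-1}\operatorname{tr}WQ_{\eta_0}(\ell_j)^2)$. For $\eta\le\eta_0$, (2) gives
$$\Xi_{\eta_0}^\top W\Xi_\eta=Z+o(1),\qquad \|\Xi_{\eta_0}^\top W\chi_\eta\|^2\le C\eta_0^{-2}\,\omega((E-\eta,E])+o(1).$$
Letting $\eta\downarrow0$ in (7), we get $\Xi_{\eta_0}^\top WV=ZU_A+o(1)$. Expanding the inequality $(V-\Xi_{\eta_0}U_A)^\top W(V-\Xi_{\eta_0}U_A)\succeq0$ then yields
$$U^\top U\succeq U_A^\top(1+Z)U_A-o(1). \tag{8}$$
By (3) and Dini's theorem on $[E,\infty]$, the numbers $1/(1+Z_{jj})$ approach $1-x(h_j\wedge1)$ uniformly in $j$, as $N\to\infty$ and then $\eta_0\downarrow0$.

*Step 5: the tail carries no signal.* Fix $\varepsilon'>0$. Let $b'$ be the restriction of $b$ to the indices $j\in B$ with $h_j>1+\varepsilon'$. Put $w=\Lambda_Bb'$, which is bounded, and $\xi=Y_Bw$.

For small fixed $\tau>0$, the matrix $\Lambda'=\Lambda_B+\tau ww^\top$ satisfies $\Lambda'\preceq1$. By interlacing, this update changes the trace in Lemma 2 by $O(1)$. Hence $G_B+\tau\xi\xi^\top\preceq E+o(1)$. Testing on $\chi_\eta\xi$ gives $\tau|\chi_\eta\xi|^2\le\eta+o(1)$. Moreover,
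$$\mathbb E\big(|\Xi_\eta^\top\xi|^2\mid Y_B\big)\le|A||\xi|^2/(N\eta^2)=o(1).$$
Use (7) and let $\eta\downarrow0$. This gives $b'^\top U_B=\xi^\top V+o(1)=o(1)$. By (4), also $b_B^\top U_B=o(1)$.

Thus $\langle b,u\rangle=\sum_{j\in A,\,h_j\le1+\varepsilon}b_ju_j+o(1)$, uniformly over unit vectors $u$ in the range of $U$. Cauchy–Schwarz and (8) finish the proof. ∎

### B.4 A lower bound for LOL

Now take $\Lambda=\Sigma$, $N=n-2$ and $A=\{1,\dots,d-1\}$. Fix $\varepsilon\in(0,1)$, put $S=1+\sum_jm_j^2\min(1,\lambda_j)$, and define
$$\Psi(c)=1-\Gamma(0)c^2+\sum_{h_j\le1-\varepsilon}m_j^2\big(1-\Gamma(h_j)(h_j-c)^2\big)+\sum_{h_j>1-\varepsilon}m_j^2(2c\lambda_j-c^2\lambda_j^2). \tag{9}$$

**Proposition 5.** *Under Assumption S, $1+I_{\rm LOL}\ge\Psi(c)-o(1)S$ for every bounded deterministic sequence $c$.*

*Proof.* Let $A'=\{j:h_j\le1-\varepsilon\}\subset A$, and let $\iota:\mathbb R^{A'}\to\mathbb R^A$ be the inclusion. For $j\in A'$ put $\ell_j=\psi(h_j)$ and $x_j=x(h_j)$. Let $\Xi$ have columns $\lambda_j(\ell_j-G_B)^{-1}y_j$.

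Since $\ell_j\ge\max\{\lambda_j,\psi(1-\varepsilon)\}$, the functions $s\mapsto\lambda_j/(\ell_j-s)$ are uniformly bounded and equicontinuous on a neighborhood of $[-C,E]$. So (2) and (3) give
$$Y_A^\top\Xi=\iota+o(1),\qquad \Xi^\top W\Xi=\operatorname{diag}\Big(\frac{\lambda_j^2x_j}{1-x_j}\Big)+o(1). \tag{10}$$

Add to $\Xi$ an $o(1)$ matrix with columns in the range of $Y_A$, to obtain $V$ with $Y_A^\top V=\iota$ exactly. With $G=Y\Lambda Y^\top-t$ and $D=\operatorname{diag}(\ell_j)$, we then have $GV=\Xi D+o(1)$.

Let $\chi$ be the spectral projector of $G$ for eigenvalues at most $(E+\psi(1-\varepsilon))/2$. Since $G\succeq G_B$, we have $\|G\chi\|\le C$. Therefore $G\chi\Xi-\chi\Xi D=o(1)$. The two spectra are separated, so the integral formula used in (6) gives $\chi\Xi=o(1)$, and hence $\chi V=o(1)$.

The matrix $G-G_B$ has rank at most $d-1$. By Lemma 2, the range of $1-\chi$ therefore lies in the top $d-1$ eigenspace of $G$. Moreover $\|\Lambda_AY_A^\top\chi\|\le C$, because $Y_A\Lambda_AY_A^\top\chi=(G-G_B)\chi$.

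It follows that the whitened space of LOL contains
$$u=c\Lambda(m+z/\sqrt n)+\Lambda Y^\top(1-\chi)V\big(a-cz_{A'}/\sqrt n\big),\qquad a_j=(1-x_j)(h_j-c)m_j .$$
Here $|a|^2=O(S)$ and $|z_A|/\sqrt n=o(1)$. Thus $u=\bar u+e$, where
$$\bar u_j=m_j-x_j(1-c\lambda_j)m_j\ \ (j\in A'),\qquad \bar u_j=c\lambda_jm_j\ \ (j\in A\setminus A'),$$
$$\bar u_B=c\Lambda_Bm_B+c\Lambda_Bz_B/\sqrt n+R\Xi a .$$
The error has the form $e=(e_A,Rv')$, with $|e_A|+|H_Ae_A|+|v'|=o(1)\sqrt S$. Since $|Y_B\Lambda_Bm_B|^2=O(S)$, both $|e|^2$ and $\langle m,e\rangle$ are $o(1)S$.

By (10), the two random terms in $\bar u_B$ have squared norms
$$c^2\Gamma(0)+o(1)\qquad\text{and}\qquad\sum_{A'}x_j(1-x_j)(1-c\lambda_j)^2m_j^2+o(1)S .$$
Their inner products with each other, with $m_B$ and with $\Lambda_Bm_B$ are conditionally centered Gaussians of variance $O(S^2/N)$. Also $|\bar u|^2=O(S)$. Expanding gives $1+2\langle m,u\rangle-|u|^2=\Psi(c)+o(1)S$, and (1) applies. ∎

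## C Comparing the Projections

This appendix is deterministic. Let $\theta_j$ be the eigenvalues of $T$, and put $\eta_j=1/\theta_j$. Let $a_j$ be the squared coordinates of $T^{-1/2}\mu$ in the eigenbasis of $T$.

**Proposition 6.** *Let $\Gamma:[0,1]\to(0,1]$ be any nondecreasing function, let $x(h)=h^2\Gamma(h)$, and let $0<\varepsilon\le1/144$. Let $\Psi^*$ be the maximum of (9), and put*
$$\mathcal R_{\rm cc}=\sum_{h_j\le1+\varepsilon}m_j^2(1-x(h_j\wedge1)),\qquad \mathcal R_{\rm pool}=\sum_{\eta_j\le1+\varepsilon}a_j(1-x(\eta_j\wedge1)).$$
*For an absolute constant $C$,*
$$\mathcal R_{\rm cc}\le f_{\rm cc}(\Psi^*-1+C\varepsilon S)+C\varepsilon S,\qquad 1-\mathcal R_{\rm pool}\ge\frac1{1+f_{\rm pool}(\Psi^*-1)}-C\varepsilon^{1/4}.$$
*If $\Gamma\le\varepsilon$, both bounds hold with $f_*$ replaced by the identity.*

### C.1 Class-centered PCA

Put $g=\Gamma(1-\varepsilon)$, and define $K_0\ge1$ and $s\ge0$ by
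$$K_0=1+\sum_{h_j\le1-\varepsilon}m_j^2(1-x(h_j)),\qquad sK_0=\sum_{1-\varepsilon<h_j\le1+\varepsilon}m_j^2 .$$
For $c\in[0,1]$ and $h\le1-\varepsilon$,
$$\Gamma(h)\,c\,(c-2h)\le gc^2(1-h)\le gc^2(1-x(h)).$$
Hence $1-\Gamma(h)(h-c)^2\ge(1-x(h))(1-gc^2)$. The terms of (9) with $h_j>1+\varepsilon$ are nonnegative, so
$$\Psi(c)\ge K_0\big(1-gc^2+s(2c-c^2)\big)-C\varepsilon S .$$
Choose $c=s/(s+g)$ and put $I'=s^2/(s+g)\le s$. Then
$$\Psi^*\ge K_0(1+I')-C\varepsilon S,\qquad 1+\mathcal R_{\rm cc}\le K_0\big(1+s(1-g)\big)+C\varepsilon S .$$

For $s>0$ we have $s(1-g)=s+s^2-s^3/I'$. Thus $s(1-g)\le\varphi_{\rm cc}(I')$ for all $s\ge0$. By Lemma 1,
$$K_0\big(1+\varphi_{\rm cc}(I')\big)\le1+f_{\rm cc}\big(K_0(1+I')-1\big),$$
which proves the first bound. If $\Gamma\le\varepsilon$, use instead $s-I'\le g\le\varepsilon$ and $K_0\le S$. ∎

### C.2 Pooled PCA: a model with no tail

Assume $\mu\ne0$, since otherwise there is nothing to prove. Restrict to the smallest $\Sigma$-invariant subspace containing $\mu$, which changes none of the sums. Let $r$ be its dimension. Then all $m_j\ne0$, and
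$$\theta_1>\lambda_1>\theta_2>\dots>\theta_r>\lambda_r>0 .$$

Let $\nu$ be the probability measure with mass $a_j$ at $\theta_j$ and mass $a_0=1-\sum_{j\ge1} a_j>0$ at zero. Write $F_\nu(z)=\int d\nu(\theta)/(z-\theta)$. Computing $\det(z-\Sigma)/\det(z-T)$ and its reciprocal by the determinant lemma gives
$$F_\nu(z)=\frac1z\prod_{j=1}^r\frac{z-\lambda_j}{z-\theta_j},\qquad \frac1{F_\nu(z)}=z-\sum_jm_j^2\lambda_j-\sum_j\frac{m_j^2\lambda_j^2}{z-\lambda_j}. \tag{11}$$
In particular, $\nu$ has mean $\sum m_j^2\lambda_j$ and variance $\sum m_j^2\lambda_j^2$. Conversely, every finitely supported probability measure on $[0,\infty)$ with an atom at zero defines a model through (11).

For $1\le k\le r$ with $h_{k-1}\le1$ (where $h_0=0$), and for $0\le\gamma_0\le\dots\le\gamma_{k-1}\le1$, put
$$\Psi_k(c)=1-\gamma_0c^2+\sum_{j=1}^rm_j^2(2c\lambda_j-c^2\lambda_j^2)+\sum_{1\le j<k}m_j^2(1-\gamma_jh_j^2)(1-c\lambda_j)^2. \tag{12}$$

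**Lemma 7.** *Suppose $r=k$. Let $\mathcal L=\max\Psi_k$ and $M=1-\sum_{j=1}^ka_j(1-\gamma_{j-1}\eta_j^2)$. Then $1/M\le1+f_{\rm pool}(\mathcal L-1)$. If also $\gamma_{k-1}\le\varepsilon\le1$ and $\eta_k\le2$, then $1/\mathcal L\le M+C\varepsilon^{1/4}$.*

*Proof.* Put $m_0=1$, $\bar m=\sum_{j=0}^km_j^2$, $w_j=m_j^2/\bar m$ and $\gamma_k=h_k^{-2}$. Then
$$\mathcal L=\bar m(1-\beta),\qquad \beta=\min_c\sum_{j=0}^kw_j\gamma_j(h_j-c)^2 .$$
Let $F(z)=\sum_{j=0}^kw_j/(z-h_j)$. By (11), $1/F(z)=\bar mF_\nu(1/z)$. Hence $a_0=1/\bar m$, and
$$\frac1{F(z)}=z-\text{const}-\sum_{j=1}^k\frac{s_j}{z-\eta_j},\qquad s_j=\bar m\,a_j\eta_j^2 .$$
Thus $M=(1+\Omega)/\bar m$, where $\Omega=\sum_j\gamma_{j-1}s_j$. We must bound $\Omega$ from below in terms of $\beta$.

For $0\le i<k$, factor
$$F(z)=\tilde F(z)\prod_{j=1}^i\frac{z-\eta_j}{z-h_{j-1}} .$$
By interlacing, $\tilde F(z)=\sum_{j\ge i}\tilde w_j/(z-h_j)$ for some probability weights $\tilde w_j$. The product lies in $(0,1]$ on $[h_i,\infty)$. Therefore $w_j\le\tilde w_j$ for $j\ge i$, and $s_j\ge\tilde s_j$ for $j>i$, where $\tilde s_j$ are the corresponding coefficients of $1/\tilde F$. Expansion at infinity shows that $\sum\tilde s_j$ is the variance of $h_j$ under $\tilde w$. So
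$$\sum_{j>i}s_j\ge\sum_{i\le j<l\le k}w_jw_l(h_l-h_j)^2 .$$
Multiply by $\gamma_i-\gamma_{i-1}\ge0$, with $\gamma_{-1}=0$, and sum over $i<k$:
$$\Omega\ge\sum_{0\le j<l\le k}\gamma_jw_jw_l(h_l-h_j)^2. \tag{13}$$

If $\beta=0$, then $\mathcal LM\ge1$ and both claims hold. Otherwise let $c>0$ be the minimizer. For $h_l>c$, put $y_l=1-c/h_l$ and $x_l=\gamma_lh_l^2\le1$. Stationarity gives
$$\sum_{h_j<c}w_j\gamma_j(c-h_j)=\sum_{h_l>c}\frac{w_lx_ly_l}{h_l},\qquad \beta=\sum_jw_j\gamma_jh_j(h_j-c)\le\sum_{h_l>c}w_lx_ly_l .$$

Define $J(y)=2y$ on $[0,\frac12]$ and $J(y)=\sqrt{y/(1-y)}$ on $[\frac12,1)$. This function is increasing and convex. Direct minimization gives
$$\min_{0\le h<c}\frac{(h_l-h)^2}{c-h}=\frac{h_lJ(y_l)^2}{y_l}.$$
Keep only the pairs with $h_j<c<h_l$ in (13). Cauchy–Schwarz and $\sqrt{x_l}\ge x_l$ give
$$\Omega\ge\Big(\sum_{h_l>c}\frac{w_lx_ly_l}{h_l}\Big)\Big(\sum_{h_l>c}\frac{w_lh_lJ(y_l)^2}{y_l}\Big)\ge\Big(\sum_{h_l>c}w_lx_lJ(y_l)\Big)^2 .$$
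The weights $w_lx_l$ sum to at most $1-w_0$, and $J(0)=0$. By Jensen's inequality,
$$\Omega\ge(1-w_0)^2J\Big(\frac\beta{1-w_0}\Big)^2=\frac{w^2\beta}{w-\beta},\qquad w=\min\{1-w_0,\,2\beta\}.$$

Put $s=w/(1-w)$ and $1+I'=(1+s)(1-\beta)$. Then $0<I'<s$. Also $I'\le\mathcal L-1$, because $1+s\le\bar m$. In these variables the last bound reads
$$\frac{1+s}{1+\Omega}\le\frac{(1+s)^3}{1+2s+s^3/I'}\le1+\varphi_{\rm pool}(I').$$
Hence $1/(\mathcal LM)\le(1+\varphi_{\rm pool}(I'))/(1+I')$. Lemma 1 gives the first claim.

For the second claim, taking $c=0$ gives $\beta\le\varepsilon+w_k$. Taking $c=h_k$ and using (13) gives $w_k\beta\le\Omega$. So $\beta\le\varepsilon+\sqrt\Omega$, while $\Omega\le4\varepsilon\bar m$. If $\bar m\le\varepsilon^{-1/2}$, then
$$1/\mathcal L=1/\bar m+\beta/\mathcal L\le M+3\varepsilon^{1/4}.$$
Otherwise $M\le5\sqrt\varepsilon$, and the bound $1/\mathcal L\le\frac{27}{25}M$ suffices. ∎

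### C.3 Pooled PCA: removing the tail

Put $\rho_j=1-\gamma_{j-1}\eta_j^2$, which is nonincreasing in $j$.

**Lemma 8.** *Suppose $k\le r$ and $\rho_k\ge0$. There is a model of dimension $k$, with the same $\theta_1,\dots,\theta_k$ and $\lambda_1,\dots,\lambda_{k-1}$, whose quantities in Lemma 7 satisfy $\mathcal L\le\max\Psi_k$ and*
$$M\le1-\sum_{1\le j<k}a_j\rho_j-\rho_k\,\nu\big([(1-\sigma)\theta_k,\theta_k]\big)+\sigma\qquad\text{for all }\sigma\in[0,1).$$

*Proof.* Write $F_\nu=\Theta F_\varrho$, where
$$\Theta(z)=\prod_{j<k}\frac{z-\lambda_j}{z-\theta_j}=1-\sum_{j<k}\frac{\kappa_j}{\theta_j-z}.$$
By interlacing, all $\kappa_j>0$, and $\varrho$ is a probability measure on $[0,\theta_k]$ with atoms at both ends. Let $\varrho'$ be the probability measure on $\{0,\theta_k\}$ with the same mean. Define $\nu'$ by $F_{\nu'}=\Theta F_{\varrho'}$. Interlacing shows that $\nu'$ is a probability measure, and we take the model it defines.

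The measure $\nu'$ has the same mean as $\nu$, and at least the same variance. By convexity, $F_{\varrho'}\ge F_\varrho>0$ on $(\theta_k,\infty)$. Comparing residues in (11) gives $a_j'\ge a_j$ and $m_j'^2\le m_j^2$ for $1\le j<k$. Formula (12) now shows that $\Psi_k'\le\Psi_k$ pointwise.

On $[0,\theta_k]$, the function $\Theta$ is concave with values in $(0,1]$, and $d\nu=\Theta\,d\varrho$. In particular $\Theta(0)(1-\theta/\theta_k)\le\Theta(\theta)$. Therefore
$$a_0'=\Theta(0)\int(1-\theta/\theta_k)\,d\varrho(\theta)\le\nu\big([0,(1-\sigma)\theta_k)\big)+\sigma .$$
Substitute these bounds into $M=1-\rho_k(1-a_0')-\sum_{1\le j<k}(\rho_j-\rho_k)a_j'$. ∎

*Proof of Proposition 6 for pooled PCA.* Let $k-1$ be the number of indices $j\ge1$ with $h_j\le1-\varepsilon$, and put $\gamma_j=\Gamma(h_j)$ for $j<k$. Then $\Psi_i\le\Psi$ for $1\le i\le\min(k,r)$. Monotonicity of $\Gamma$ gives
$$1-x(\eta_j)\le\rho_j\quad(j<k),\qquad 1-x(\eta_j\wedge1)\le\rho_k+3\varepsilon\quad(j\ge k,\ \eta_j\le1+\varepsilon).$$

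Suppose first that $k>r$, or $\eta_k>1+\varepsilon$, or $\rho_k<0$. The indices $j\ge k$ then contribute at most $3\varepsilon$ to $\mathcal R_{\rm pool}$. If $k=1$, we are done because $\Psi^*\ge1$. Otherwise apply Lemmas 8 and 7 with $k-1$ in place of $k$ and $\sigma=0$.

In the remaining case, apply the two lemmas with $k$ and $\sigma=\sqrt\varepsilon$. We need only bound the total mass of the indices $j>k$ with $\eta_j\le1+\varepsilon$ and $\theta_j<(1-\sqrt\varepsilon)\theta_k$. For any such index,
$$\frac1{1+\varepsilon}\le\theta_j<\lambda_k<\frac1{1-\varepsilon}.$$
Hence $\lambda_k-\theta_j\le3\varepsilon$, and $\theta_k-\lambda_k\ge\sqrt\varepsilon\,\theta_k-3\varepsilon\ge\sqrt\varepsilon/4$. The equation $F_\nu(\lambda_k)=0$ gives
$$\sum_{j>k}\frac{a_j}{\lambda_k-\theta_j}\le\sum_{1\le j\le k}\frac{a_j}{\theta_j-\lambda_k}\le\frac4{\sqrt\varepsilon}.$$
The mass in question is therefore at most $12\sqrt\varepsilon$.

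In both cases, the second claim of Lemma 7 gives the version for $\Gamma\le\varepsilon$. ∎

## D Finite Sample Performance

### D.1 Proof of Theorem 1

Suppose that (a) fails for some $\varepsilon_0$. Then there is a sequence of models with $d/n\to0$ along which the inequality fails with probability greater than $\varepsilon_0$.

Multiplying the data by a constant changes none of the three scores. With $N=n-2$, choose the scale so that
$$\lambda_d<1,\qquad\frac1N\sum_{j\ge d}\frac{\lambda_j^2}{(1-\lambda_j)^2}=1 .$$
Pass to a subsequence along which $\lambda_d$ converges, $S$ is bounded or tends to infinity, and Assumption S holds with $A=\{1,\dots,d-1\}$. If $\lim\lambda_d<1$, the normalization gives $\Gamma(1)=1$. So one of the two alternatives in Proposition 4 holds.

If $S\to\infty$, apply Proposition 5 with $\varepsilon=1/4$ and $c=1/2$. Here $\Psi(c)\ge2S/3$, so $I_{\rm LOL}\to\infty$ in probability, a contradiction. We may therefore assume that $S$ is bounded.

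Fix a small $\varepsilon>0$. By (1) and Proposition 4 with $b=m$,
$$I_{\rm cc}\le\mathcal R_{\rm cc}+o(1). \tag{14}$$

The pooled scatter matrix is the class-centered scatter matrix plus $n\hat\mu\hat\mu^\top$. It is therefore distributed as $X^\top X$, where
$$X=y\mu^\top+Z\Sigma^{1/2}. \tag{15}$$
Here $Z$ is an $(n-1)\times p$ standard Gaussian matrix and $|y|^2=n$. By rotation invariance we may take $y=\sqrt n\,g/|g|$, with $g$ an independent standard Gaussian vector.

Replacing $y$ by $g$ gives independent $\mathcal N(0,T)$ rows. Since $|T^{-1/2}\mu|\le1$, this changes $XT^{-1/2}/\sqrt{n-1}$ by $o(1)$. Interlacing gives $\lambda_j\le\theta_j\le\lambda_{j-1}$. Hence $T$, with head $\{1,\dots,d\}$, satisfies the hypotheses of Proposition 4 with the same $\alpha$. By (1),
$$\frac1{1+I_{\rm pool}}\ge1-\mathcal R_{\rm pool}-o(1). \tag{16}$$

Now replace $\Gamma$ by the larger function $(1-\varepsilon)\Gamma+\varepsilon$. This decreases $\Psi$, and changes $\mathcal R_{\rm cc}$ and $\mathcal R_{\rm pool}$ by $O(\varepsilon)$. The new $\Psi$ has quadratic coefficient at most $-\varepsilon$ and linear coefficient $O(S)$, so its maximizer is bounded. Proposition 5 gives $1+I_{\rm LOL}\ge\Psi^*-o(1)$.

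Combine this with (14), (16) and Proposition 6. The functions $f_*$ are uniformly continuous. For small enough $\varepsilon$, the inequality in (a) with $\varepsilon_0$ therefore holds with probability tending to one. This is a contradiction.

For (b), the offending sequence also has $r_d/n\to0$. Then $\alpha=0$, the modified $\Gamma$ equals $\varepsilon$, and the last sentence of Proposition 6 gives the contradiction. ∎

### D.2 Proof of Theorem 2

*One dimension.* Fix $s>0$ and $0<g<1$. Take $p=n^2+1$ and
$$\Sigma=\operatorname{diag}(\lambda,n^{-1/2},\dots,n^{-1/2}),\qquad\lambda=g^{-1/2},\qquad m=(\sqrt s,0,\dots,0).$$
With $A=\{1\}$, the measure $\alpha$ is a unit mass at zero, so $x(h)=h^2$. The law of large numbers gives
$$I_{\rm LOL}=\frac{(\mu^\top\hat\mu)^2}{\hat\mu^\top\Sigma\hat\mu}\to\frac{s^2}{s+g}.$$

For either version of PCA, the normalized Gram matrix is $\xi\xi^\top+G_B+t$, where $\xi$ is independent of $Y_B$ and $|\xi|^2\to\theta$. Here $\theta=\lambda$ for class-centered PCA and $\theta=\lambda(1+s)$ for pooled PCA. By rotation invariance, we may take the direction of $\xi$ to be uniform.

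By (2) and (3), the equation $\xi^\top(\ell-G_B)^{-1}\xi=1$ has a root tending to $\psi(1/\theta)>E$. It gives the top eigenvector $v=(\ell-G_B)^{-1}\xi$. The whitened direction is $(\sqrt\lambda,Rv)$, and $|Rv|^2\to\theta/(\theta^2-1)$. By (1),
$$I_{\rm cc}\to s(1-g),\qquad 1+I_{\rm pool}\to\frac{(1+s)^3}{(1+s)^2+gs}.$$

Taking $g=(1-s)/3$ traces the parametric part of $f_{\rm cc}$. Taking $g=(1+s)/3$ traces that of $f_{\rm pool}$. The illustrative example is $s=g=1/2$.

In these models $r_1=1+gn$, and both versions of PCA strictly beat LOL when $s<1-g$. Since $g$ can be arbitrarily small, the condition $r_d=o(n)$ cannot be relaxed to $r_d\le cn$.

*More dimensions and more information.* Let $2\le d=o(n)$ and $b\ge0$. Prepend $d-1$ coordinates of variance $\kappa$, with whitened means $(b,0,\dots,0)$. Multiply the original signal by $\sqrt{1+b^2}$. Write (15) as $X=[\sqrt\kappa X_0,\;X_1]$.

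Each method projects onto $X^\top\mathcal V$ for a $d$-dimensional space $\mathcal V$. Pooled PCA uses the top eigenspace of $XX^\top$. Class-centered PCA uses that of its compression to $y^\perp$. LOL uses $y$ and the top $d-1$ eigenvectors of this compression.

Let $\kappa\to\infty$ with $n$ fixed. Put $\mathcal K=\ker X_0^\top$ and $y'=P_{\mathcal K}y$. Almost surely, each $\mathcal V$ converges to a space on which $X_0^\top$ has rank $d-1$. This limit meets $\mathcal K$ in a line, spanned by:

- the top eigenvector of $X_1X_1^\top$ compressed to $\mathcal K$, for pooled PCA;
- the top eigenvector of $X_1X_1^\top$ compressed to $\mathcal K\cap y'^\perp$, for class-centered PCA;
- the vector $y'$, for LOL.

So each whitened space converges to $\mathbb R^{d-1}$ plus the whitened line that the same method selects, with $d=1$, from the data $P_{\mathcal K}X_1$ and the label vector $y'$.

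We have $\dim\mathcal K=n-d$ and $|y'|^2/n\to1/(1+b^2)$. Conditionally on $X_0$, the reduced data therefore follow the one-dimensional model with signal $s+o(1)$. Let $\kappa=\kappa_n$ grow sufficiently fast. If a method's score tended to $I$ in the one-dimensional model, it now tends to $b^2+(1+b^2)I$.

Thus $1+I$ is multiplied by $1+b^2$ for all three methods. The choice $b=0$ gives the parametric part of each curve. Starting from its endpoint and varying $b$ gives the affine part. ∎
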